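\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{Tilings of a hexagon with a permeable wall and their non-Gaussian height fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
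Lozenge tilings of a hexagon and of a half-hexagon are ensembles of non-intersecting random walks, without a wall and with an impenetrable one. We ask what lies in between. A walk that hits the wall now continues upwards with probability $p$, downwards with probability $q$, and is absorbed otherwise. For fixed $p,q$ and $(2k,R,R)$-hexagons with $R$ even and $R/k\to\lambda\in(0,\infty)$, we prove that the height fluctuations converge to a field whose cumulants are explicit contour integrals. The wall changes neither the limit shape nor the limiting local statistics on vertical lines at a macroscopic distance from it. Nevertheless the field is Gaussian only if the wall is absent ($p=q=1/2$) or cannot be crossed ($pq=0$). In all other cases it is non-Gaussian in every open subset of the liquid region, and its law there determines $p$ and $q$.
\end{abstract}

\section{Introduction}
The objects of this article are families of $2k$ non-intersecting paths with $2R$ steps $\pm\hf$ which start and end at the heights $\pm\hf,\pm\tfrac32,\ldots,\pm(k-\hf)$. Given $p,q\ge0$ with $p+q\le1$, we assign to such a family the probability
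\begin{equation}\label{measure}
\Prob_{p,q}=\frac1{Z_{p,q}}\,(2p)^{n_+}(2q)^{n_-}.
\end{equation}
Here $n_+$ and $n_-$ count the steps that leave height $0$ upwards and downwards, $0^0=1$, and $Z_{p,q}$ normalises. In other words, simple random walks leave the \emph{wall} at height $0$ upwards with probability $p$ and downwards with probability $q$, and are absorbed otherwise. They are conditioned to survive, to avoid each other and to return to their starting heights. For $p+q=1$ they are the skew random walks of \cite{HS}.

For $p=q=\hf$ we get the uniform lozenge tilings of the $(2k,R,R)$-hexagon. For $p=q=0$ we get two independent tilings of the half-hexagon of Forrester and Nordenstam \cite{FN}. Schwerdtfeger \cite{Sch} compared these two ensembles on a vertical line, where their kernels have the form $\Kh(y,y')$ and $\Kh(y,y')-\Kh(y,-y')$. He showed that their local statistics differ only next to the wall. We ask how a wall that can be crossed interpolates between the two.

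In the setting described in Section \ref{sec:model} ($p,q$ fixed, $R$ even, $R/k\to\lambda$) the answer is as follows. Locally, the image term acquires a reflection coefficient and nothing changes away from the wall. Globally, the interpolation leaves the Gaussian class. The height fluctuations converge for every $(p,q)$, and we compute all cumulants of the limit. Unless $pq=0$ or $p=q=\hf$, the limit is not Gaussian in any open part of the liquid region, however far from the wall, and its law in that part determines $(p,q)$. So changing the weights of a single row of tiles destroys the Gaussian free field throughout the liquid region.

For uniform tilings the Gaussian free field has been obtained in many settings. See \cite{Ken}, see \cite{Pet,Dui} for the hexagon, and \cite{Hua} for recent work on polygons. We claim no novelty for the Gaussian cases below. The non-Gaussian dimer limits known to us have other causes, such as the finitely many discrete variables created by holes \cite{BGG} or near-critical weights on the whole graph \cite{Chh}. The closest rigorous work is by Lis, Rey and Ryan \cite{LRR}. They fold square-lattice dimers on a symmetric Temperleyan domain, insert weights along the axis, and find conformally invariant limits for the numbers of double-dimer arcs around a point. Our splitting into an even and an odd part is the one behind Ciucu's factorisation theorem \cite{Ciu}. Partition functions with contact weights at an impenetrable wall were computed in \cite{Kra}.

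The mechanism is familiar in physics, for free fermions in a homogeneous background. A point scatterer is a marginal perturbation \cite{KF}, it is described by a boundary sine-Gordon theory \cite{CKLM}, and partial transmission produces non-Gaussian counting statistics \cite{LL,CMC}. Our walls with $p+q=1$ are analogues of the conformal defects of \cite{EP}, and a continuum analogue of the local kernel \eqref{local} appears in \cite{DLMS}. We know of no earlier theorem giving a non-Gaussian height field for tilings with a defect line. In the hexagon the density varies along the wall, and so, for $pq>0$ and $p+q<1$, does the transmission probability.

The proof has two ingredients. One is an exact method of images, which expresses the kernel through $\Kh$ and an explicit operator of rank one. The other is the idea of Breuer and Duits \cite{BD,Dui} to take limits in a basis of orthogonal polynomials. Our operators are not banded in that basis, and we control them by the difference equation of the Hahn polynomials.

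\medskip
\noindent
\textbf{Outline of the paper:} Section \ref{sec:model} contains the results on tilings, and Section \ref{sec:corr} the exact kernel. Section \ref{sec:prelim} collects the facts on Hahn polynomials that we use. The asymptotics of the kernel are stated in Section \ref{sec:statement} and proved in Section \ref{sec:proofs}. Section \ref{sec:hexproofs} derives the results on tilings from them.

\section{Random tilings with a permeable wall}\label{sec:model}
Throughout, $p,q\ge 0$ are fixed with $t:=p+q\le1$, the integer $R$ is even, and $k\to\infty$ with $R/k\to\lambda\in(0,\infty)$. In the tiling, \eqref{measure} gives the weights $2p$ and $2q$ to the up- and down-tiles whose left side is centred on the horizontal axis.

Let $y_1(m)<\ldots<y_{2k}(m)$ in $\Z+\hf$ be the heights of the paths after $2m$ steps, $0\le m\le R$. We call this the configuration on \emph{line} $m$. A macroscopic time $s\in(0,\lambda)$ stands for the line $m_s=\lfloor sR/\lambda\rfloor$. Put
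\[
\gamma=\sqrt{1+\lambda},\qquad \beta(s)=\frac{2\gamma}{\lambda}\sqrt{s(\lambda-s)},\qquad \rho(s)=\sqrt{\frac{s}{\lambda-s}} .
\]
In the coordinates $s$ and $x=y/k$ the liquid region of the hexagon is the ellipse $\mathcal E=\{|x|<\beta(s)\}$. We write $p_+=p$, $p_-=q$ and $\omega_\pm=\sqrt{p_\pm/t}$. For $t=0$ we take $\omega=(\omega_+,\omega_-)=(1,0)$.

\begin{theorem}\label{thm:local}
Fix $s\in(0,\lambda)$ and consider the configuration on line $m_s$.
\begin{enumerate}
\item For Lipschitz $f$, the mean of $\sum_if(y_i/k)$ differs from its value at $p=q=\hf$ by $O(\sqrt k)$. For fixed $\varepsilon>0$, each correlation function differs from its value at $p=q=\hf$ by $o(1)$, uniformly over nodes with $|y|\ge\varepsilon k$.
\item Define $\vartheta_s\in(0,\pi)$ by $\sin^2(\vartheta_s/2)=\frac{1+\lambda}{(1+s)(1+\lambda-s)}$. The unscaled configuration converges to the determinantal process on $\Z+\hf$ with kernel
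\begin{equation}\label{local}
\frac{\sin \vartheta_s(y-y')}{\pi(y-y')}+\int_{-\vartheta_s}^{\vartheta_s}
\left(\frac{2\sqrt{p_\sigma p_{\sigma'}}\,(1-e^{\ii\vartheta})}{1-(2t-1)e^{\ii\vartheta}}-1\right)e^{\ii\vartheta(|y|+|y'|)}\frac{\dd\vartheta}{2\pi},
\end{equation}
where $\sigma,\sigma'$ are the signs of $y,y'$.
\end{enumerate}
\end{theorem}

At $p=q=0$ and for $y,y'>0$, \eqref{local} is the modified sine kernel of the half-hexagon \cite{Sch}.

We turn to the height function $h_k(s,x)=\#\{i:y_i(m_s)>kx\}$. For a real Lipschitz function $f$ let
\[
\X_k(s,f)=\int\big(h_k-\E h_k\big)(s,x)f'(x)\,\dd x=\sum_if\Big(\frac{y_i(m_s)}k\Big)-\E\sum_if\Big(\frac{y_i(m_s)}k\Big).
\]
To $u=\rho(s)e^{\ii\theta}$ we associate the point $(s,x(u))$, where
\[
x(u)=\beta(s)\cos\theta=\frac{2\gamma\,\Re u}{1+|u|^2}.
\]
This identifies the upper half-plane with $\mathcal E$, and its imaginary half-axis with the wall. Let $\alpha$ be the root in $[0,1]$ of the first equation in
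\begin{equation}\label{alpha}
t\gamma(1-\alpha^2)=(1-t)\lambda\alpha,\qquad A(u)=u\,\frac{1+\alpha u}{u+\alpha}.
\end{equation}
Thus $A(u)=1$ for $t=0$ and $A(u)=u$ for $t=1$. With $\sigma,\sigma'$ the signs of $\Re u,\Re v$, define
\begin{equation}\label{Kc}
\Kc(u,v)=\frac{2v}{v^2-u^2}\left[\delta_{\sigma\sigma'}+\omega_\sigma\omega_{\sigma'}\left(\frac{A(\sigma u)}{A(\sigma' v)}-1\right)\right].
\end{equation}

\begin{theorem}\label{thm:field}
The finite-dimensional distributions of $\X_k$ converge, with all moments, to those of a centred process $\X$. They are determined by their cumulants, and these are continuous in the time arguments. For $n\ge2$ and distinct $s_1,\ldots,s_n\in(0,\lambda)$, the joint cumulant of $\X(s_1,f_1),\ldots,\X(s_n,f_n)$ is
\begin{equation}\label{cumulants}
\frac{(-1)^{n-1}}{(2\pi\ii)^n}\oint_{|u_1|=\rho(s_1)}\!\!\cdots\oint_{|u_n|=\rho(s_n)}\ \sum_{\pi}\prod_{j=1}^nf_j(x(u_j))\,\Kc(u_j,u_{\pi(j)})\,\dd u_j ,
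\end{equation}
where $\pi$ runs over the $n$-cycles of $\{1,\ldots,n\}$.

For bounded measurable $\Phi:(0,\lambda)\times\mathbb R\to\mathbb R$, the integral $\iint(h_k-\E h_k)\Phi\,\dd x\,\dd s$ also converges in law and with all moments. The cumulants of its limit are the integrals of \eqref{cumulants} over $s_1,\ldots,s_n$, with $f_j'=\Phi(s_j,\cdot)$.
\end{theorem}

For a non-empty open set $O\subset\mathcal E$, the \emph{field in $O$} is the family of all $\X(s,f)$ with $\{s\}\times\operatorname{supp}f\subset O$.

\begin{theorem}\label{thm:gauss}
Let $O\subset\mathcal E$ be non-empty and open.
\begin{enumerate}
\item If $pq=0$ or $p=q=\hf$, then $\X$ is Gaussian.
\item In all other cases the field in $O$ is not Gaussian. It has a non-zero third cumulant if $p\ne q$, and a non-zero fourth cumulant if $p=q$.
\item Different pairs $(p,q)$ with $pq>0$ give different laws for the field in $O$.
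\item The restriction of $\X$ to even functions $f$ is Gaussian, with a law that does not depend on $(p,q)$.
\end{enumerate}
\end{theorem}

\noindent
\textbf{Remark.} For $p=q=\hf$ we have $\Kc(u,v)=\sigma\sigma'/(v-u)$, and $\X$ is the Gaussian free field of the hexagon. For $pq=0$ it consists of independent free fields on the two half-ellipses, in the coordinate $u^2$. For $p+q=1$ the form $\Kc(u,v)\,\dd v$ is invariant under dilations, and $\Kc(u,v)\Kc(v,u)$ is affine in $pq$. The covariance is then the convex combination of these two Gaussian covariances with weights $4pq$ and $1-4pq$.

\section{Correlation functions}\label{sec:corr}
Let $Y=\{\hf,\tfrac32,\ldots\}$ and identify $\Z+\hf$ with $Y\times\{+,-\}$. In this section operators act on finitely supported functions. On $Y$, let $(S\xi)(y)=\xi(y+1)$ and let $E$ be the projection onto the node $\hf$. Then
\begin{equation}\label{shift}
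SS^T=1,\qquad S^TS=1-E,\qquad SE=0 .
\end{equation}
Put
\[
J_t=2+S+S^T+(2t-1)E,\qquad B_t=1-(2t-1)S=tB_1+(1-t)B_0 .
\]
Each $B_t$ is invertible, and $J_t=B_0^TB_0+2tE$ is positive definite. Let $L$ and $L'$ be the spaces of functions supported on the first $k$ and the first $k-1$ nodes of $Y$, and let $\iota$ be the inclusion of $L$. Define
\begin{equation}\label{Kt}
K_t(m,n)=J_t^m\iota\,(\iota^TJ_t^R\iota)^{-1}\iota^TJ_t^{R-n}-1_{m>n}J_t^{m-n}.
\end{equation}

\begin{prop}\label{prop:split}
The points $(m,y_i(m))$ form a determinantal process with kernel
\begin{equation}\label{split}
\mathbf K(m,n)=K_0(m,n)\otimes I+\big(K_t(m,n)-K_0(m,n)\big)\otimes\omega\omega^T .
\end{equation}
\end{prop}
\begin{proof}
A path returns to its starting height, so it enters height $0$ from above as often as it leaves upwards, and likewise from below. We may therefore give the weight $\sqrt{2p_\pm}$ to every step between $0$ and $\pm\hf$, in either direction. The two-step transfer matrix is then
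\[
\mathbf J=J_0\otimes I+2tE\otimes\omega\omega^T=J_0\otimes(I-\omega\omega^T)+J_t\otimes\omega\omega^T .
\]
By the Lindstr\"om--Gessel--Viennot and Eynard--Mehta theorems \cite{BR}, the process is determinantal, and its kernel is \eqref{Kt} with $\mathbf J$ and $\iota\otimes I$ in place of $J_t$ and $\iota$. Both respect the splitting by the projection $\omega\omega^T$.
\end{proof}

Let $\Kh$ be the kernel for $p=q=\hf$. Write $\Theta$ for the reflection $y\mapsto-y$ and $\chi$ for the indicator of $Y$. By \eqref{split},
\begin{equation}\label{images}
K_0=\chi\Kh(1-\Theta)\chi,\qquad K_1=\chi\Kh(1+\Theta)\chi .
\end{equation}
The first formula is the relation used in \cite{Sch}, where it is credited to Forrester. It remains to treat $0<t<1$.

Let $c=R/2$. Then $\Pi_t=K_t(c,c)$ is the orthogonal projection onto $V_t=J_t^cL$. For $n\le c$ put $Q_t(n)=(1-\Pi_t)J_t^{c-n}$. Choose a real vector $\psi\ne0$ in $L$ orthogonal to $J_0^{R+1}L'$, and set
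\[
G=tB_t^{-1}B_1,\qquad \varphi_m=(1-G)J_0^m\psi,\qquad \widetilde Q(n)=GQ_1(n)+(1-G)Q_0(n).
\]

\begin{theorem}\label{thm:exact}
For $0<t<1$ and $m,n\le c$,
\begin{equation}\label{exact}
K_t(m,n)=GK_1(m,n)+(1-G)K_0(m,n)+\frac{\varphi_m\,\varphi_c^T\,\widetilde Q(n)}{\varphi_c^T\varphi_c}.
\end{equation}
\end{theorem}
\begin{proof}
The relations \eqref{shift} give $B_tJ_t=J_{1/2}B_t$ for every $t$. Since $1-G=(1-t)B_t^{-1}B_0$, it follows that
\begin{equation}\label{intertwine}
GJ_1=J_tG,\qquad (1-G)J_0=J_t(1-G).
\end{equation}
As $G$ preserves $L$, both $GV_1$ and $(1-G)V_0$ lie in $V_t$.

Let $N$ be $K_t(m,n)$ minus the first two terms on the right of \eqref{exact}. For every $t$ we have $J_t^{c-m}K_t(m,n)=1_{m\le n}J_t^{c-n}-Q_t(n)$. With \eqref{intertwine} this yields
\[
J_t^{c-m}N=\widetilde Q(n)-Q_t(n)=\Pi_tJ_t^{c-n}-G\Pi_1J_1^{c-n}-(1-G)\Pi_0J_0^{c-n}.
\]
The last expression has its range in $V_t$. Applying $\Pi_t$, we get $J_t^{c-m}N=\Pi_t\widetilde Q(n)$.

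Put $V'=J_{1/2}^cL'$. For every $t$, the space $B_t^TV'=J_t^cB_t^TL'$ has codimension one in $V_t$. For $\zeta\in V'$ we have $B_1^T\zeta\in V_1$ and $B_0^T\zeta\in V_0$, and hence
\[
(B_t^T\zeta)^T\widetilde Q(n)=t\,(B_1^T\zeta)^TQ_1(n)+(1-t)(B_0^T\zeta)^TQ_0(n)=0 .
\]
So the range of $\Pi_t\widetilde Q(n)$ lies in the line $V_t\ominus B_t^TV'$.

This line is spanned by $\varphi_c$. Indeed, $\varphi_c$ is a non-zero element of $V_t$. From $B_0L'=L'$ we get $B_0^TV'=J_0^{c+1}L'$, so that $(B_t^T\zeta)^T\varphi_c=(1-t)(B_0^T\zeta)^TJ_0^c\psi=0$ by the choice of $\psi$. Therefore $J_t^{c-m}N=\varphi_c\varphi_c^T\widetilde Q(n)/\varphi_c^T\varphi_c$. Finally $\varphi_c=J_t^{c-m}\varphi_m$, and $J_t$ is injective.
\end{proof}

\section{Analytic preliminaries}\label{sec:prelim}
\subsection{The Hahn basis}
Let $b_M(y)=1/\big((M-\hf-y)!\,(M-\hf+y)!\big)$, which vanishes for $|y|>M$. For line $m$ put $M=k+m$ and $M'=k+R-m$. The paths can only occupy the nodes $|y|<\min(M,M')$. Let $H_m$ be the space of functions on these nodes with
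\[
\|\xi\|^2=\sum_y|\xi(y)|^2\,b_{M'}(y)/b_M(y).
\]
For $m=c$ this is the usual norm. Let $P_i$ be the orthonormal polynomials, with positive leading coefficients, for the even weight $b_Mb_{M'}$. The functions $\psi_i^m=b_MP_i$ form an orthonormal basis of $H_m$, and $\Theta\psi_i^m=(-1)^i\psi_i^m$. The bases of $H_m$ and $H_{R-m}$ are dual for the unweighted pairing. Write $(\Sh\xi)(y)=\xi(y+1)$ on $\Z+\hf$, and $\Jh=2+\Sh+\Sh^{-1}$.

For $m\le c$ the $P_i$ are Hahn polynomials on $2M$ nodes with both parameters equal to $-M-M'$. Their recurrence and difference equation read as follows.

\begin{fact}[{\cite[Section 1.5]{KS}}]\label{fact:hahn}
Let $m\le c$ and $\psi_i=\psi_i^m$. Then $y\psi_i=a_{i+1}\psi_{i+1}+a_i\psi_{i-1}$, where
\[
a_i^2=\frac{i(2M-i)(2M'-i)(2M+2M'-i)}{4\,\big(4(M+M'-i)^2-1\big)} .
\]
Put $\mathcal B(y)=(M+\hf+y)(M'-\hf-y)$ and $\mathcal D(y)=2y^2+2(M-\hf)(M'-\hf)$. The operator
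\[
D=\mathcal B(y)\Sh+\mathcal B(-y)\Sh^{-1}-\mathcal D(y)
\]
preserves $H_m$, and $D\psi_i=d_i\psi_i$ with $d_i=-i(2M+2M'-1-i)$.
\end{fact}

\begin{fact}[\cite{Joh,Gor}]\label{fact:transfer}
For $i<2M$, the operator $\Jh$ maps $\{b_MP:\deg P\le i\}$ onto $\{b_{M+1}P:\deg P\le i\}$. If $m<c$, then $\Jh\psi_i^m=\tau_i(m)\psi_i^{m+1}$ with $\tau_i(m)>0$ and
\[
\tau_i(m)^2=(2M-i)(2M+1-i)(2M'-2-i)(2M'-1-i).
\]
\end{fact}

Here is a verification in our notation. A single step takes $b_MP$ to $b_{M+1/2}$ times $(M-y)P(y+\hf)+(M+y)P(y-\hf)$. If $\deg P=i$, this multiplies the leading coefficient by $2M-i$, which gives the first statement. Since $\Jh$ is symmetric, it preserves the orthogonality relations. It thus takes $b_MP_i$ on line $m$ to a multiple of $b_{M+1}P_i$ on line $m+1$, and $b_{M'-1}P_i$ on line $m+1$ to the same multiple of $b_{M'}P_i$ on line $m$. Comparing leading coefficients gives $\tau_i(m)^2$.

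In particular $J_0^{R+1}L'$ consists of the restrictions to $Y$ of the functions $b_{k+R}P$ with $P$ odd and $\deg P<2k-2$. So we may take $\psi=\chi\psi^0_{2k-1}$ in Theorem \ref{thm:exact}.

Define $\eta_c=1$, $\eta_{m+1}/\eta_m=\tau_{2k-1}(m)$ for $m<c$, and $\eta_{R-m}=1/\eta_m$. From now on every kernel between lines $n$ and $m$ is multiplied by $\eta_n/\eta_m$ and regarded as an operator $H_n\to H_m$. This does not affect the correlation functions. We also multiply $Q_t(n)$ by $\eta_n$. Then \eqref{exact} holds with $\varphi_m=(1-G)\chi\psi^m_{2k-1}$. By Fact \ref{fact:transfer}, for $m,n\le c$,
\begin{equation}\label{Khdiag}
\Kh(m,n)\psi_i^n=\psi_i^m\times\begin{cases}
\phantom{-}1_{i<2k}\prod_{l=m}^{n-1}\tau_{2k-1}(l)/\tau_i(l),& m\le n,\\[2pt]
-1_{i\ge2k}\prod_{l=n}^{m-1}\tau_i(l)/\tau_{2k-1}(l),& m>n.
\end{cases}
\end{equation}
All these operators are contractions, and $\widehat\Pi=\Kh(m,m)$ is an orthogonal projection in $H_m$. Let $e_y$ denote the positive unit vector of $H_m$ supported at $y$.

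\begin{fact}[\cite{Gor}]\label{fact:sine}
If $m\le c$, $m/k\to s>0$ and $y,y'$ are fixed, then $\langle e_y,\widehat\Pi e_{y'}\rangle\to\frac{\sin\vartheta_s(y-y')}{\pi(y-y')}$.
\end{fact}

The value of $\vartheta_s$ can be read off as in \cite{BO}. In the basis $(e_y)$, the operator $D/k^2$ tends strongly to $(1+s)(1+\lambda-s)(\Sh+\Sh^{-1}-2)$. Its spectral projection $\widehat\Pi$ belongs to the half-line above $d_{2k-1}/k^2\to-4(1+\lambda)$.

\subsection{Limits of operators}
We embed each $H_m$ isometrically in $L^2(\T,\dd\theta/2\pi)$ by
\[
\psi^m_{2k-1-j}\longmapsto e^{\ii j\theta},
\]
and extend operators by zero. If $m/k\to s\in(0,\lambda)$, every fixed $j\in\Z$ eventually occurs. Operators on $Y$ are extended by zero to the negative nodes. Their limits will live on the half-circle $\T_+=\{|\theta|<\pi/2\}$.

We write $T_k\to T$ if the $T_k$ are uniformly bounded and converge strongly together with their adjoints. We write $T_k\Rightarrow T$ for convergence in Hilbert--Schmidt norm. We use the following standard facts.
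\begin{itemize}
\item The convergence $\to$ passes to products. If one factor converges in the sense $\Rightarrow$, so does the product. If two do, the traces converge.
\item Uniformly bounded matrices of fixed band width converge in the sense $\to$ when their entries converge.
\item If self-adjoint $T_k\to T$ and $T$ has no eigenvalues, then $f(T_k)\to f(T)$ for bounded piecewise continuous $f$.
\end{itemize}

\section{Statement of the kernel asymptotics}\label{sec:statement}
The functions $e^{2\ii j\theta}$, $j\in\Z$, form an orthogonal basis of $L^2(\T_+)$. Define
\[
C_r^+e^{2\ii j\theta}=1_{j\ge0}\,r^{2j}e^{2\ii j\theta}\quad(r\le1),\qquad
C_r^-e^{2\ii j\theta}=-1_{j<0}\,r^{2j}e^{2\ii j\theta}\quad(r\ge1).
\]
If $r=\rho(s)/\rho(s')\neq1$, then in both cases the integral kernel with respect to $\dd\theta'/2\pi$ is
\begin{equation}\label{cauchy}
\frac{2v^2}{v^2-u^2},\qquad u=\rho(s)e^{\ii\theta},\quad v=\rho(s')e^{\ii\theta'}.
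\end{equation}
Let $A_s$ be multiplication by $A(\rho(s)e^{\ii\theta})$ on $L^2(\T_+)$. It is bounded and invertible. A function $f$ of a real variable acts on $H_m$ as multiplication by $f(y/k)$.

\begin{theorem}\label{thm:kernel}
Fix $t\in[0,1]$. Let $m/k\to s$ and $n/k\to s'$ with $s,s'\in(0,\lambda)$, and put $r=\rho(s)/\rho(s')$.
\begin{enumerate}
\item $K_t(m,n)\to A_sC_r^\pm A_{s'}^{-1}$, with the sign $+$ if $m\le n$ for all $k$ and the sign $-$ if $m>n$ for all $k$. If $s\ne s'$, the convergence holds in Hilbert--Schmidt norm.
\item Let $f$ be Lipschitz on $[0,\infty)$ with $f(0)=0$, and let $\Delta=K_t(m,m)-K_0(m,m)$. Then $[f,K_0(m,m)]$, $f\Delta$ and $\Delta f$ converge in Hilbert--Schmidt norm.
\end{enumerate}
Moreover there is a constant $C$ such that, for large $k$ and all $0\le m\le R$, we have $\|K_t(m,m)\|\le C$ and the three Hilbert--Schmidt norms in part 2 are at most $C\Lip(f)$.
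\end{theorem}

\section{Proofs of the kernel asymptotics}\label{sec:proofs}
In the first three lemmas we assume $m,n\le c$, and we write $u=\rho(s)e^{\ii\theta}$.

\begin{lemma}\label{lem:basic}
We have $y/k\to x(u)$, and hence $\chi\to1_{\T_+}$. Part 1 of Theorem \ref{thm:kernel} holds for $t\in\{0,1\}$. For these $t$ also $Q_t(n)\to-A_{\lambda/2}C^-_{1/\rho(s')}A_{s'}^{-1}$.
\end{lemma}
\begin{proof}
By Fact \ref{fact:hahn}, $a_{2k+j}/k\to\beta(s)/2$ for fixed $j$. This gives the first statement. For fixed $j$,
\[
\log\frac{\tau_{2k-1-j}(l)}{\tau_{2k-1}(l)}=\frac j2\Big(\frac1l+\frac1{R-l}\Big)+O(k^{-2})
\]
uniformly for $l$ between $m$ and $n$. So for $i=2k-1-j$ the products in \eqref{Khdiag} tend to $r^j$. They are at most $1$. If $s\ne s'$, they are at most $e^{-\delta|j|}$ for some $\delta>0$, because $\log(\tau_i/\tau_{i+1})\ge\mathrm{const}/k$ for all $i$. Thus $\Kh(m,n)$ tends to the Fourier multiplier $1_{j\ge0}r^j$ or $-1_{j<0}r^j$, in Hilbert--Schmidt norm if $s\neq s'$.

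The reflection $\Theta$ tends to $\xi(\theta)\mapsto-\xi(\theta+\pi)$. So $(1-\Theta)\chi$ and $(1+\Theta)\chi$ tend to the $\pi$-periodic and the $\pi$-antiperiodic extension from $\T_+$. Now \eqref{images} gives $K_0\to C_r^\pm$ and $K_1\to uC_r^\pm v^{-1}$, as claimed. The operators $Q_0(n),Q_1(n)$ are treated in the same way, using minus the second line of \eqref{Khdiag} with $m=c$.
\end{proof}

\begin{lemma}\label{lem:shift}
The shift $S=\chi\Sh\chi$ is a contraction of $H_m$, and on $\T_+$
\[
S\to z(u):=-\frac{(\gamma+u)(1-\gamma u)}{(\gamma-u)(1+\gamma u)} .
\]
For $0<t<1$ the operators $G$ are uniformly bounded, and
\begin{equation}\label{g}
G\to g(u):=\frac{\alpha(1-u^2)}{(1-\alpha u)(u+\alpha)},\qquad 1-g(u)=A(u)\,\frac{1-\alpha^2}{1-\alpha^2u^2}.
\end{equation}
\end{lemma}
\begin{proof}
The weights of $H_m$ at $y$ and $y+1$ have the ratio
\begin{equation}\label{ratio}
\frac{(M-\hf-y)(M'+\hf+y)}{(M+\hf+y)(M'-\hf-y)}\le1\qquad(y\ge-\hf),
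\end{equation}
because $M\le M'$. Hence $\|S\|\le1$. The definition of $D$ gives
\begin{equation}\label{BS}
2\mathcal B\Sh=D+\mathcal D+[D,y].
\end{equation}
In the Hahn basis the right side is a five-diagonal matrix with entries $O(k^2)$. For $i=2k+O(1)$ we have $d_i/k^2\to-4\gamma^2$ and $(d_{i-1}-d_i)/k\to2\lambda$. With $x=x(u)$ it follows that
\[
k^{-2}\mathcal B\Sh\to s(\lambda-s)-\gamma^2+x^2+\ii\lambda\beta(s)\sin\theta
=-\frac{(\gamma+u)(1-\gamma u)(\gamma-\bar u)(1+\gamma\bar u)}{(1+|u|^2)^2},
\]
while
\[
k^{-2}\mathcal B\to\mathcal B_\infty:=(1+s+x)(1+\lambda-s-x)=\frac{|1+\gamma u|^2\,|\gamma-u|^2}{(1+|u|^2)^2}.
\]
Both factorisations follow by substituting $s=\lambda|u|^2/(1+|u|^2)$ and $\lambda=\gamma^2-1$. So $k^{-2}\mathcal BS\to\mathcal B_\infty z$ on $\T_+$. The same holds for $k^{-2}S\mathcal B$, as $\|[S,\mathcal B]\|=O(k)$. Since $S$ is bounded and multiplication by $\mathcal B_\infty$ has dense range, $S\to z$.

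For $0<t<1$ the series $G=t(1-S)\sum_{l\ge0}(2t-1)^lS^l$ converges in norm, uniformly in $k$ and $m$. Its limit is $t(1-z)/\big(t(1-z)+(1-t)(1+z)\big)$. Now use $(1-z)/(1+z)=\gamma(1-u^2)/(\lambda u)$ and \eqref{alpha}.
\end{proof}

\begin{lemma}\label{lem:comm}
Let $f$ be Lipschitz and vanish on $(-\infty,0]$. Let $T=f$, or let $T=fG$ with $0<t<1$. Then $[T,\widehat\Pi]$ converges in Hilbert--Schmidt norm. This norm is at most $C\Lip(f)$, uniformly in $0\le m\le c$.
\end{lemma}
\begin{proof}
We may assume $\Lip(f)\le1$. We first show
\begin{equation}\label{DT}
\|[D,T]\|\le Ck .
\end{equation}
By \eqref{BS} and reflection, $\mathcal B(y)\Sh$ and $\mathcal B(-y)\Sh^{-1}$ have norm $O(k^2)$. The values $f_y=f(y/k)$ have increments at most $1/k$. This proves \eqref{DT} for $T=f$. For $1\le l\le M$ we have $fS^l=f\Sh^l$ and
\begin{align*}
[D,f\Sh^l]={}&\big(\mathcal B(y)f_{y+1}-\mathcal B(y+l)f_y\big)\Sh^{l+1}+f_y\big(\mathcal D(y+l)-\mathcal D(y)\big)\Sh^l\\
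&+\big(\mathcal B(-y)f_{y-1}-\mathcal B(-y-l)f_y\big)\Sh^{l-1}.
\end{align*}
The coefficients are $O(lk)$ and vanish for $y<-\hf$. By \eqref{ratio} the norm is $O(lk)$. For $l>M$ we have $S^l=0$. Summing the geometric series for $G$ proves \eqref{DT} for $T=fG$.

In the Hahn basis, the non-zero entries of $[T,\widehat\Pi]$ are, up to sign, the entries $T_{ij}$ and $T_{ji}$ with $i<2k\le j<2M$. For such indices
\[
|d_i-d_j|=(j-i)(2M+2M'-1-i-j)\ge(j-i)R .
\]
Moreover $T_{ij}=[D,T]_{ij}/(d_i-d_j)$, and each row and column of $[D,T]$ has norm at most $Ck$. Hence, for $\ell\ge1$,
\[
\sum_{i<2k\le j,\ j-i\ge \ell}\big(|T_{ij}|^2+|T_{ji}|^2\big)\le\sum_{i<2k}\frac{C'}{\max(\ell,2k-i)^2}\le\frac{2C'}{\ell}.
\]
The case $\ell=1$ is the uniform bound. For fixed $\ell$ the finitely many remaining entries converge, by Lemmas \ref{lem:basic} and \ref{lem:shift}. This gives convergence in Hilbert--Schmidt norm.
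\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
By passing to subsequences we may fix the positions of $m$ and $n$ relative to $c$.

\smallskip
\noindent\emph{Part 1 for $m,n\le c$.} By Lemma \ref{lem:basic} we may assume $0<t<1$, so that $0<\alpha<1$. The first two terms of \eqref{exact} tend to
\[
\widetilde C^\pm_{s,s'}=g(u)\,u\,C_r^\pm v^{-1}+(1-g(u))\,C_r^\pm ,
\]
in Hilbert--Schmidt norm if $s\ne s'$. Likewise $\widetilde Q(n)\to-\widetilde C^-_{\lambda/2,s'}$. The vector $\psi_{2k-1}^m$ is embedded as the constant $1$. So $\varphi_m$ converges in norm to $\phi_s=(1-g(u))1_{\T_+}$, which is not zero. The last term of \eqref{exact} therefore converges in Hilbert--Schmidt norm to $\phi_s\otimes\Lambda$, where
\[
\Lambda(\xi)=-\big\langle\phi_{\lambda/2},\widetilde C^-_{\lambda/2,s'}\xi\big\rangle\big/\|\phi_{\lambda/2}\|^2 .
\]
To evaluate this we use the identity of rational functions
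\[
g(u)\frac uv+1-g(u)-\frac{A(u)}{A(v)}=(v^2-u^2)\,(1-g(u))\,\frac{\alpha}{v(1+\alpha v)} .
\]
Multiplying by \eqref{cauchy}, we obtain
\begin{equation}\label{rankone}
A_sC_r^\pm A_{s'}^{-1}=\widetilde C^\pm_{s,s'}+\phi_s\otimes\Lambda',\qquad
\Lambda'(\xi)=-\int_{\T_+}\frac{2\alpha v}{1+\alpha v}\,\xi(\theta')\frac{\dd\theta'}{2\pi}.
\end{equation}
This holds for $s\ne s'$, and for $s=s'$ by taking strong limits.

Take $s=\lambda/2$ and the sign $-$. Then $|u|=1$ and $|A(u)|=1$. By \eqref{g}, $A_{\lambda/2}^{-1}\phi_{\lambda/2}$ is a series in non-negative powers of $u^2$, so it is orthogonal to the range of $C_r^-$. Hence $\phi_{\lambda/2}$ is orthogonal to the range of the left side of \eqref{rankone}. This says that $\Lambda=\Lambda'$. Now \eqref{rankone} for general $s$ identifies the limit.

\smallskip
\noindent\emph{Part 2 for $m\le c$.} Extend $f$ by zero to the negative axis, and put $\Gamma=\chi\widehat\Pi\Theta\chi$. Then $K_0(m,m)=\chi\widehat\Pi\chi-\Gamma$. We have $\Delta=0$ for $t=0$ and $\Delta=2\Gamma$ for $t=1$. For $0<t<1$,
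\begin{equation}\label{Delta}
\Delta=2G\Gamma+\varphi_m\varphi_c^T\widetilde Q(m)/\varphi_c^T\varphi_c ,
\end{equation}
and the last term has just been treated. For $T\in\{f,fG\}$ we have $T\Theta\chi=0$. Also $\chi\Theta f=0$, and $\Theta$ commutes with $\widehat\Pi$. Therefore
\[
T\Gamma=[T,\widehat\Pi]\Theta\chi,\qquad \Gamma f=\chi\Theta[\widehat\Pi,f],\qquad [f,\chi\widehat\Pi\chi]=\chi[f,\widehat\Pi]\chi ,
\]
and Lemma \ref{lem:comm} applies. The uniform bounds follow too: $G$, $K_0$, $K_1$, $\widetilde Q(m)$ and $\varphi_m$ are bounded uniformly in $m\le c$, and $\|\varphi_c\|$ has a positive limit.

\smallskip
\noindent\emph{The other positions.} By \eqref{Kt}, $K_t(m,n)=K_t(R-n,R-m)^T$. The Hahn bases of $H_m$ and $H_{R-m}$ are real and dual, so this transposition becomes the adjoint on $L^2(\T)$. Multiplication operators have the same matrices on the two lines. Since $\rho(\lambda-s)=1/\rho(s)$ and $\overline{A(1/\bar u)}=1/A(u)$, all statements for $m,n\ge c$ follow by taking adjoints. Finally, \eqref{Kt} gives
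\[
K_t(m,n)=\begin{cases}\phantom{-}K_t(m,c)K_t(c,n),&m<c<n,\\-K_t(m,c)K_t(c,n),&n<c<m.\end{cases}
\]
Together with $C_r^\pm C_{r'}^\pm=\pm C^\pm_{rr'}$ this covers the remaining cases. If $s\ne s'$, at least one factor converges in Hilbert--Schmidt norm.
\end{proof}

\section{Proofs of the tiling statements}\label{sec:hexproofs}
Every line carries $2k$ points, so we may assume $f(0)=0$ whenever this is convenient. On $Y\times\{+,-\}$ the function $f$ acts as $\mathbf f=\diag(f(y/k),f(-y/k))$.

\subsection{Local statistics}
\begin{proof}[Proof of Theorem \ref{thm:local}]
The measure is invariant under time reversal, so assume $m=m_s\le c$. For part 1 it suffices to compare every wall with the wall $p=q=0$. By \eqref{split} the two kernels differ by $\Delta\otimes\omega\omega^T$. The operator $\mathbf f(\Delta\otimes\omega\omega^T)$ has bounded Hilbert--Schmidt norm and rank $O(k)$, so its trace is $O(\sqrt k)$.

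Next, $e_y$ tends weakly to zero along any sequence of nodes $y=y_k$. Indeed, if $y_k/k\to x_0$ and $\xi\in L^2(\T)$, Lemma \ref{lem:basic} gives $\limsup|\langle e_{y_k},\xi\rangle|\le\|1_{|x(u)-x_0|<\delta}\,\xi\|$ for every $\delta>0$. Since $(y/k)\Delta$ converges in norm to a compact operator, $\langle e_y,\Delta e_{y'}\rangle\to0$ uniformly for $y,y'\ge\varepsilon k$. The entries of $K_0(m,m)$ in this basis are bounded, and part 1 follows by taking determinants.

For the same reason the entries of the rank-one term in \eqref{Delta} tend to zero. For fixed $y,y',l$, the entry $\langle e_y,S^l\Gamma e_{y'}\rangle$ is bounded by $1$. By \eqref{ratio} and Fact \ref{fact:sine} it tends to $\int_{-\vartheta_s}^{\vartheta_s}e^{\ii\vartheta(y+y'+l)}\dd\vartheta/2\pi$. Summing the series for $G$ and inserting the result in \eqref{split} gives \eqref{local}. For $t=0$ and $t=1$ use $\Delta=0$ and $\Delta=2\Gamma$ instead.
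\end{proof}

\subsection{Convergence of the field}
\begin{proof}[Proof of Theorem \ref{thm:field}]
Any linear combination of the variables has the form $\sum_j\X_k(s_j,f_j)$ with distinct $s_j$. Let $F=\bigoplus_j\mathbf f_j$, and let $K$ be the kernel \eqref{split} restricted to the corresponding lines. Expanding $\log\det(1+(e^{\zeta F}-1)K)$ in $\zeta$, as in \cite{Sos}, we find the cumulant of order $n\ge2$:
\begin{equation}\label{cumformula}
\kappa_n=\sum_{l=1}^n\frac{(-1)^{l-1}}l\sum_{\substack{n_1+\dots+n_l=n\\ n_i\ge1}}\frac{n!}{n_1!\cdots n_l!}\tr\big(F^{n_1}K\cdots F^{n_l}K\big).
\end{equation}
Write $K=\Pi+N$, where $\Pi$ consists of the equal-time blocks. Then $\Pi^2=\Pi$. By Theorem \ref{thm:kernel}, $F$ and $\Pi$ converge in the sense $\to$, while $N$ and $[\Pi,F]$ converge in the sense $\Rightarrow$.

Expand each trace accordingly. Terms with exactly one factor $N$ vanish, because $N$ has zero diagonal blocks. Terms with at least two such factors converge. In the terms without $N$ we repeatedly use
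\[
\Pi F^a\Pi F^b\Pi=\Pi F^{a+b}\Pi+\Pi[\Pi,F^a][\Pi,F^b]\Pi .
\]
Each such term becomes $\tr(F^n\Pi)$ plus $l-1$ traces containing two commutators, and these converge. The coefficients in \eqref{cumformula} add up to zero, since $\log(1+(e^\zeta-1))=\zeta$. So $\tr(F^n\Pi)$ cancels and $\kappa_n$ converges.

For a single line, the same computation and the uniform bounds of Theorem \ref{thm:kernel} give $|\kappa_n|\le n!\,(C\Lip f)^n$. Hence there is a constant $C'$ such that, for large $k$,
\begin{equation}\label{expmom}
\E\exp\big(|\X_k(s,f)|/C'\big)\le C'\qquad\text{for all $s$ and all $f$ with $\Lip(f)\le1$.}
\end{equation}
The limiting moments therefore determine a law, and the finite-dimensional distributions converge with all moments. The statement about $\Phi$ follows from \eqref{expmom}, Jensen's inequality and dominated convergence in $s_1,\ldots,s_n$.

For distinct lines, the joint cumulant of a determinantal process is
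\[
(-1)^{n-1}\sum_\pi\sum_{y_1,\ldots,y_n}\prod_{j=1}^nf_j(y_j/k)\,\mathbf K(m_{s_j},m_{s_{\pi(j)}})(y_j,y_{\pi(j)}).
\]
Each cycle contributes a trace of operators that converge in Hilbert--Schmidt norm. Put $U(u)=I+(A(u)-1)\omega\omega^T$. By Theorem \ref{thm:kernel} and \eqref{split}, the limit of $\mathbf K$ is $U(u)C_r^\pm U(v)^{-1}$. Now use \eqref{cauchy}, replace $(u,\sigma)$ by $\sigma u$, and note that $x(-u)=-x(u)$ and $\dd\theta/2\pi=\dd u/(2\pi\ii u)$. This gives \eqref{cumulants}.

It remains to prove continuity. Let $f(0)=0$ and
\[
F_s(\theta)=U(u)^{-1}\diag\big(f(x(u)),f(-x(u))\big)U(u)=\sum_jF_{s,j}\,e^{2\ii j\theta},\qquad|\theta|\le\pi/2 .
\]
This function is Lipschitz and vanishes at $\theta=\pm\pi/2$. So $\sum_jj^2\|F_{s,j}\|^2$ is locally bounded in $s$, and each $F_{s,j}$ is continuous in $s$. For $s\le s'$, equality included, the limit of \eqref{cumformula} with $n=2$ gives
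\[
\E\,\X(s,f)\X(s',f)=\sum_{j\ge1}j\Big(\frac{\rho(s)}{\rho(s')}\Big)^{2j}\tr\big(F_{s,-j}F_{s',j}\big).
\]
The series converges locally uniformly, so $s\mapsto\X(s,f)$ is continuous in $L^2$. By \eqref{expmom} it is continuous in every $L^n$. Hence all joint cumulants are continuous.
\end{proof}

\subsection{When the field is Gaussian}
\begin{proof}[Proof of Theorem \ref{thm:gauss}]
For $n\ge3$ and distinct $w_1,\ldots,w_n$ one has, as in \cite{Ken},
\begin{equation}\label{cyclic}
\sum_\pi\prod_j\frac1{w_{\pi(j)}-w_j}=0 .
\end{equation}
Indeed, inserting $w_n$ between consecutive points $w,w'$ of an $(n-1)$-cycle multiplies its product by $(w_n-w)^{-1}-(w_n-w')^{-1}$, and these factors telescope.

If $p=q=\hf$, the signs in $\Kc=\sigma\sigma'/(v-u)$ cancel along each cycle, and \eqref{cyclic} applies with $w_j=u_j$. If $pq=0$, then $\Kc$ vanishes for $\sigma\ne\sigma'$ and the factors $A$ cancel along each cycle, so \eqref{cyclic} applies with $w_j=u_j^2$. If all $f_j$ are even, sum first over the signs $\sigma_j$. The square brackets in \eqref{Kc} then contribute the trace of a cyclic product of the matrices $U(u_j)U(u_{\pi(j)})^{-1}$. This trace is $2$ for every wall, and \eqref{cyclic} applies again. By continuity of the cumulants, parts 1 and 4 follow.

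For parts 2 and 3 let $pq>0$. Shrinking $O$, and exchanging $p$ and $q$ if necessary, we may assume that $O$ is a rectangle above the wall. Put $\mu=p/t\in(0,1)$, $w_j=u_j^2$ and $A_j=A(u_j)$. For $\Re u_j>0$, the sum $\sum_\pi\prod_j\Kc(u_j,u_{\pi(j)})$ equals the rational function
\[
W_n=\sum_\pi\prod_j\frac{2u_j}{w_{\pi(j)}-w_j}\Big(1-\mu+\mu\frac{A_j}{A_{\pi(j)}}\Big).
\]

We claim that the cumulants of order $n$ of the field in $O$ determine $W_n$, and vanish only if $W_n=0$. Let $W$ be $W_n$ or a difference of two such functions, and suppose that its integrals \eqref{cumulants} vanish for all test functions supported in $O$. The points $u$ and $\bar u$ have the same $x(u)$, and $\dd u=\ii u\,\dd\theta$. So the sum of $u_1\cdots u_nW$ over the $2^n$ ways of conjugating the variables vanishes on a product of discs. If a rational function $\Omega$ satisfies $\Omega(u)+\Omega(\bar u)=0$ on a disc, it is both holomorphic and antiholomorphic there. It is then constant, hence zero. Applying this to one variable after another gives $W=0$, which proves the claim.

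A direct computation gives
\begin{align*}
W_2&=-\frac{4u_1u_2}{(w_1-w_2)^2}\left[1+\mu(1-\mu)\frac{(A_1-A_2)^2}{A_1A_2}\right],\\
W_3&=\mu(1-\mu)(1-2\mu)\,\frac{8u_1u_2u_3}{A_1A_2A_3}\cdot\frac{(A_1-A_2)(A_2-A_3)(A_3-A_1)}{(w_2-w_1)(w_3-w_2)(w_1-w_3)} .
\end{align*}
As $\alpha>0$, the function $A$ is not constant. So $W_3\ne0$ if $p\ne q$.

If $0<p=q<\hf$, then $\mu=\hf$, $0<\alpha<1$ and
\[
W_4\prod_j\frac{A_j}{u_j}=\sum_\pi\prod_j\frac{A_j+A_{\pi(j)}}{w_{\pi(j)}-w_j}.
\]
Multiply this rational function by $w_2-w_1$ and set $u_2=-u_1$. Only the four cycles in which $1$ and $2$ are adjacent survive. They add up to
\[
\frac{2\,\big(A(u_1)^2-A(-u_1)^2\big)\,\big(A_3^2-A_4^2\big)}{(w_3-w_1)(w_4-w_3)(w_1-w_4)} .
\]
This is not identically zero, because $A$ has a pole at $-\alpha$ and none at $\alpha$. So $W_4\neq0$, and part 2 is proved.

Finally, fix a generic $u_2$. The poles in $\mathbb C\setminus\{0\}$ of the square bracket in $W_2$, as a function of $u_1$, are $-\alpha$ and $-1/\alpha$ if $\alpha<1$. There are none if $\alpha=1$. Thus $W_2$ determines $\alpha$, hence $t$ by \eqref{alpha}, and then $\mu(1-\mu)$. Given these, $W_3$ determines $1-2\mu$. This proves part 3.
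\end{proof}

\section{Conclusion}
The walls \eqref{measure} join the hexagon to the half-hexagon, and between these two Gaussian cases the height fluctuations are not Gaussian. The wall enters the limit only through the vector $\omega$ and the rational function $A$.

We have not treated attracting walls, $p+q>1$, for which \eqref{measure} still makes sense. The algebra of Section \ref{sec:corr} remains valid there, but our bound on the series for $G$ fails. We expect Theorem \ref{thm:field} to persist with the root $\alpha>1$ of \eqref{alpha}. A second question is whether $\X$ has a geometric construction. For $p+q=1$ the folding picture of \cite{LRR} suggests orienting the arcs of an arc loop ensemble with a biased coin, in the way that skew Brownian motion is built from excursions.

\end{document}
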